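\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\test}{\mathrm{test}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Sharp Ridge-Logistic Shortcut Threshold\\ for Any Number of Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier usually has several shortcuts available, and they can jointly overrule an invariant feature that is stronger than each of them. For one invariant feature and one shortcut, Li (2026) showed that ridge-logistic regression follows the feature with the larger label correlation, at every penalty. We prove the sharp version of this statement in every dimension. Among three or more informative binary features that are independent given the label, the classifier follows a given feature at every penalty if and only if its correlation is at least the sum of the others. The same threshold governs the invariant rule under arbitrary mixtures of training families, provided the shortcuts keep their signs and their mean correlations have small Euclidean norm. For many weak shortcuts we also find the exact limiting threshold at each penalty, and the limiting error on held-out families. This threshold is not monotone: increasing the penalty can first restore the invariant rule and then destroy it.
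\end{abstract}

\section{Introduction}
Features that predict the label during training can stop doing so on a new family of data \citep{geirhos}, and real data often contain several such shortcuts \citep{whac}. We ask when a regularized linear classifier ignores all of them, and when it follows one of them entirely.

Two earlier results are closest to this question. \citet{li} considers an invariant coordinate with label correlation $\gamma$ and one shortcut with average training correlation $\bar\rho$. The main theorem there says that if $\bar\rho>\gamma$, ridge-logistic regression returns the shortcut rule for every penalty $\lambda>0$. The proof splits the objective into two scalar problems, which is special to two coordinates. \citet{alavi} allows any number of independent shortcuts but no penalty. The logistic weights are then the classical log-odds weights \citep{nitzan}, so the invariant rule is learned exactly when $\artanh\gamma>\sum_j\artanh\rho_j$. Neither result covers several features with $\lambda>0$, where the objective does not separate and no formula for the weights is available.

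Other work treats related effects. Many weak features can displace a strong one \citep{tsipras}, and max-margin classifiers can use shortcuts despite a perfect invariant feature \citep{nagarajan,puli}. \citet{bombari} quantify the effect of ridge on spurious correlations in high-dimensional least squares. \citet{wang} find windows of penalty strength in which invariance penalties remove shortcuts from a bilinear model, and \citet{khanh} observe that intermediate weight decay gives the best clean accuracy in their experiments.

We prove three results. Theorem~\ref{thm:main} extends the transition theorem of \citet{li} to any number of coordinates, with a necessary and sufficient condition and a dimension-free bound on the weight gap. Theorem~\ref{thm:mix} establishes the same threshold for a class of family mixtures in which the shortcuts are dependent and the logistic model is in general misspecified. Theorem~\ref{thm:weak} describes what happens beyond the threshold when the shortcuts are many and weak.

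Necessity of our condition follows from the standard fact that heavily penalized weights align with the correlation vector. The work is in sufficiency. It cannot be deduced from monotonicity in $\lambda$, which Theorem~\ref{thm:weak} shows to be false. We keep the sum and difference channels of \citet{li} for the two strongest coordinates, and control all the others through a correlation inequality (Lemma~\ref{lem:key}). All proofs are in the appendix.

\section{Model and Main Results}
The label $Y$ is uniform on $\{-1,+1\}$. The input is $X=YU$, where the agreement vector $U=(U_0,\dots,U_d)\in\{-1,+1\}^{d+1}$ is independent of $Y$ and $d\ge1$.

\paragraph{Family model.}
Within a family $e$, the coordinates of $U$ are independent with means $\mu_{e,i}\in[-1,1]$. The training distribution mixes finitely many families with weights $\alpha_e$, and $\mu_i:=\sum_e\alpha_e\mu_{e,i}$. A coordinate is \emph{invariant} if its mean is the same in all training and test families. The other coordinates are \emph{shortcuts}.

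When coordinate $0$ is invariant and the rest are shortcuts, we write $\gamma=\mu_0$, $\rho_e=(\mu_{e,j})_{j\ge1}$ and $\bar\rho=(\mu_j)_{j\ge1}$. A held-out family then has shortcut means $\rho_{\test}$. Unmarked expectations refer to the training distribution.

\paragraph{Rule selection.}
Let $\ell(t)=\log(1+e^{-t})$, $f_w(x)=\sign(w\cdot x)$, and
\[
\hat w^\lambda=\argmin_{w\in\mathbb R^{d+1}}\ \E\,\ell(w\cdot U)+\frac\lambda2\|w\|_2^2 .
\]
Define the weight gap and the correlation gap
\[
\Gamma(w):=w_0-\sum_{j=1}^d|w_j|,
\qquad
\Delta:=\mu_0-\sum_{j=1}^d|\mu_j| .
\]
The identity $f_w(x)=x_0$ holds on all inputs exactly when $\Gamma(w)>0$. In that case we say that $w$ \emph{selects} coordinate $0$.

\paragraph{Independent coordinates.}
The first theorem assumes that $U$ has independent coordinates under the training distribution. This holds for a single family, for any mixture in which only one coordinate varies, and for factorial designs in which the shortcuts vary independently across families. Coordinate $0$ may be invariant or a shortcut. Taking all means positive loses nothing, since signs can be flipped and an independent coordinate of mean zero receives weight zero.

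\begin{theorem}[Sharp threshold in every dimension]\label{thm:main}
Suppose that $U_0,\dots,U_d$ are independent under the training distribution, with means in $(0,1]$.
\begin{enumerate}
\item[(i)] If $\Delta\ge0$, then for every $\lambda>0$ all weights are positive and
\[
\Gamma(\hat w^\lambda)\ \ge\ \frac{2\Delta}{1+4\lambda},
\]
with strict inequality if $d\ge2$.
\item[(ii)] If $\Delta<0$, then $\Gamma(\hat w^\lambda)<0$ for all sufficiently large $\lambda$.
\end{enumerate}
In particular, for $d\ge2$, coordinate $0$ is selected at every $\lambda>0$ if and only if $\mu_0\ge\mu_1+\dots+\mu_d$.
\end{theorem}

\paragraph{The shortcut transition.}
Let coordinate $0$ be a shortcut with average correlation $\bar\rho$ over an arbitrary mixture of families. Let the other coordinates be invariant with correlations $\gamma_1,\dots,\gamma_d>0$. By Theorem~\ref{thm:main}, the shortcut rule is learned at every penalty if
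\[
\bar\rho>\gamma_1+\dots+\gamma_d,
\]
and the right side cannot be lowered. The test error is then $(1-\rho_{\test})/2$, which is above one half when $\rho_{\test}<0$. It exceeds the error of a rule $g$ based on the invariant coordinates by $(\E[Yg(X)]-\rho_{\test})/2$. The case $d=1$ is Theorem~2 of \citet{li}.

\paragraph{Dependence created by mixing.}
From here on coordinate $0$ is invariant, with $\gamma\in(0,1]$. If several shortcuts change together across families, they become dependent given the label, and $\bar\rho$ no longer determines the objective. Under the following conditions it still determines the threshold.

\begin{theorem}[Sharp threshold for family mixtures]\label{thm:mix}
Consider any mixture with $\rho_{e,j}\ge0$ and $\bar\rho_j>0$ for all $e,j$, and suppose that $\|\bar\rho\|_2\le\gamma/10$. Then the invariant coordinate is selected at every $\lambda>0$ if and only if $\|\bar\rho\|_1\le\gamma$. In that case $\Gamma(\hat w^\lambda)>2\Delta/(1+4\lambda)$ for all $\lambda>0$. Otherwise $\Gamma(\hat w^\lambda)<0$ for all sufficiently large $\lambda$.
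\end{theorem}

Only the averages need to be small, so an individual family may contain perfect shortcuts. Since $\|\bar\rho\|_2\le\|\bar\rho\|_1$, the condition $\|\bar\rho\|_1\le\gamma/10$ suffices for every mixture with nonnegative correlations. The sign assumption cannot be dropped: Appendix~\ref{app:supp} gives a mixture with arbitrarily small $\|\bar\rho\|_1$ for which the invariant rule is lost.

\paragraph{Held-out consequences.}
If $\Gamma(\hat w^\lambda)>0$, the error is $(1-\gamma)/2$ on every held-out family. If $\Gamma(\hat w^\lambda)<0$ and $\hat w_0^\lambda>0$, the family with $\rho_{\test,j}=-\sign\hat w_j^\lambda$ has error $1$. The two theorems therefore decide whether every choice of penalty is safe on every held-out family. When $\Delta>0$, their gap bounds also give a finite-sample guarantee (Appendix~\ref{app:supp}).

\paragraph{Beyond the threshold.}
When $\|\bar\rho\|_1>\gamma$, the outcome can depend on $\lambda$. Let $a_\lambda>0$ be the unique solution of $4\lambda a+\tanh a=\gamma$, put $\tau_\lambda=\tanh a_\lambda$, and define
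\[
L^\star(\lambda):=\frac{\gamma-\tau_\lambda+a_\lambda(1-\tau_\lambda^2)}{1-\gamma\tau_\lambda}.
\]
This is the total correlation that weak shortcuts need in order to overrule the invariant coordinate.

\begin{theorem}[Phase diagram for weak shortcuts]\label{thm:weak}
Fix $\gamma\in(0,1]$ and $\lambda>0$. Consider a sequence of mixtures, with any dimensions and any signs, such that $\max_{e,j}|\rho_{e,j}|\to0$, the quantity $\sum_e\alpha_e\|\rho_e\|_1$ stays bounded, and $\|\bar\rho\|_1\to L$.
\begin{enumerate}
\item[(i)] $\Gamma(\hat w^\lambda)\to2a_\lambda\bigl(1-L/L^\star(\lambda)\bigr)$.
\item[(ii)] On any held-out families with $\langle\bar\rho,\rho_{\test}\rangle\to\omega$, the test error tends to
\[
0\ \text{ if }\omega>L^\star(\lambda),\qquad
\frac{1-\gamma}2\ \text{ if }|\omega|<L^\star(\lambda),\qquad
1\ \text{ if }\omega<-L^\star(\lambda).
\]
\item[(iii)] Suppose $\gamma<1$. As $\lambda$ runs from $0$ to $\infty$, $L^\star$ increases strictly from $\artanh\gamma$ to a maximum $L_{\max}$, and then decreases strictly to $\gamma$. If $\gamma=1$, it decreases strictly from $\infty$ to $1$.
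\end{enumerate}
\end{theorem}

For $\gamma<1$, the penalties at which the limiting gap is positive thus fall into four regimes.
\begin{center}
\begin{tabular}{ll}
\toprule
Total shortcut correlation & Penalties with positive limiting gap\\
\midrule
$L\le\gamma$ & all $\lambda>0$\\
$\gamma<L\le\artanh\gamma$ & a bounded interval $(0,\lambda_+)$\\
$\artanh\gamma<L<L_{\max}$ & a bounded interval $(\lambda_-,\lambda_+)$ with $\lambda_->0$\\
$L\ge L_{\max}$ & none\\
\bottomrule
\end{tabular}
\end{center}

\section{Closed-Form Checks}
The following examples are direct evaluations of the theorems, with no simulation.

\paragraph{A perfect invariant coordinate.}
Take $\gamma=1$. With one imperfect shortcut we have $\Delta>0$, and Theorem~\ref{thm:main} recovers the zero-error guarantee of \citet[Theorem~1]{li}. The guarantee persists for two independent shortcuts of correlation $0.5$. For two of correlation $0.6$, every sufficiently large penalty gives error $1$ on the fully flipped family.

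\paragraph{An intermediate window.}
For $\gamma=0.9$, the formula for $L^\star$ gives these rounded values.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$a_\lambda$ & $\to1.472$ & $1$ & $0.5$ & $\to0$\\
$\lambda$ & $\to0$ & $0.035$ & $0.219$ & $\to\infty$\\
$L^\star(\lambda)$ & $1.472$ & $1.775$ & $1.423$ & $0.9$\\
\bottomrule
\end{tabular}
\end{center}
With sufficiently weak shortcuts of total correlation $1.6$, the worst held-out error is $1$ at a very small penalty, $0.05$ at $\lambda=0.035$, and $1$ again at $\lambda=0.219$.

\section{Discussion}
With two coordinates, comparing correlations and comparing log-odds give the same answer, and the penalty has no effect on the learned rule. With more coordinates the two comparisons differ. Correlations decide whether a rule is selected along the whole ridge path. The log-odds criterion describes the unpenalized end, and by Theorem~\ref{thm:weak} it is neither necessary nor sufficient for selection at a given positive penalty.

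The results concern binary features of equal scale and linear scores. The constant $10$ in Theorem~\ref{thm:mix} is not optimized, and we have not determined whether its Euclidean condition can be removed. Theorem~\ref{thm:weak} is a limit at fixed $\lambda$, while Theorems~\ref{thm:main} and~\ref{thm:mix} hold exactly in finite dimension.

\section{Conclusion}
For conditionally independent binary features, ridge-logistic regression follows one feature at every penalty precisely when that feature carries at least half of the total label correlation, apart from the tie between two equal features. Mixtures of diffuse shortcuts with consistent signs have the same threshold. Past it, the penalty can decide between invariant prediction and complete failure on a held-out family.

\begin{thebibliography}{99}
\bibitem[Alavi(2026)]{alavi} A. Alavi. Peel, don't whack: Partial coverage, imperfect validators, and intervention-based shortcut mitigation. arXiv:2611.28701, 2026.
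\bibitem[Bombari and Mondelli(2025)]{bombari} S. Bombari and M. Mondelli. Spurious correlations in high dimensional regression: The roles of regularization, simplicity bias and over-parameterization. arXiv:2502.01347, 2025.
\bibitem[Geirhos et~al.(2020)]{geirhos} R. Geirhos et al. Shortcut learning in deep neural networks. \emph{Nature Machine Intelligence}, 2:665--673, 2020.
\bibitem[Khanh and Hoa(2026)]{khanh} Truong Xuan Khanh and Truong Quynh Hoa. Norm-hierarchy transitions in representation learning: When and why neural networks abandon shortcuts. arXiv:2603.07323, 2026.
\bibitem[Li(2026)]{li} H. Li. Separating shortcut transition from cross-family OOD failure in a minimal model. arXiv:2605.12945, 2026.
\bibitem[Li et~al.(2023)]{whac} Z. Li et al. A Whac-A-Mole dilemma: Shortcuts come in multiples where mitigating one amplifies others. In \emph{CVPR}, 2023.
\bibitem[Nagarajan et~al.(2021)]{nagarajan} V. Nagarajan, A. Andreassen, and B. Neyshabur. Understanding the failure modes of out-of-distribution generalization. In \emph{ICLR}, 2021.
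\bibitem[Nitzan and Paroush(1982)]{nitzan} S. Nitzan and J. Paroush. Optimal decision rules in uncertain dichotomous choice situations. \emph{International Economic Review}, 23:289--297, 1982.
\bibitem[Puli et~al.(2023)]{puli} A. Puli, L. Zhang, Y. Wald, and R. Ranganath. Don't blame dataset shift! Shortcut learning due to gradients and cross entropy. In \emph{NeurIPS}, 2023.
\bibitem[Tsipras et~al.(2019)]{tsipras} D. Tsipras, S. Santurkar, L. Engstrom, A. Turner, and A. Madry. Robustness may be at odds with accuracy. In \emph{ICLR}, 2019.
\bibitem[Wang et~al.(2026)]{wang} P. Wang, Y. He, and P. Cui. From objectives to what models learn: A Landau theory of invariant learning. arXiv:2608.09396, 2026.
\end{thebibliography}

\appendix
\section{Proofs for the Main Theorems}

Write $\theta=\hat w^\lambda/2$, $\kappa=4\lambda$, and $G(r)=1-\tanh r=e^{-r}\sech r$. The objective is strongly convex, so $\theta$ is unique and depends continuously on $\kappa>0$ and on the training law. It satisfies
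\begin{equation}\label{eq:stat}
\kappa\theta_i=\E[U_iG(\theta\cdot U)]=\mu_i-\E[U_i\tanh(\theta\cdot U)].
\end{equation}
Thus $|\theta_i|\le2/\kappa$, and substituting this back gives
\begin{equation}\label{eq:large}
\kappa\theta\to\mu\qquad(\kappa\to\infty).
\end{equation}
This proves the statements for $\Delta<0$ in Theorems~\ref{thm:main} and~\ref{thm:mix}.

\paragraph{Averaging over one sign.}
For real $t,r$, put $\tau=\tanh t$, $x=\tanh r$, and
\begin{align*}
y_t(r)&:=\frac{\tanh(r+t)+\tanh(r-t)}2=\frac{(1-\tau^2)x}{1-\tau^2x^2},\\
k_t(r)&:=\frac{\tanh(r+t)-\tanh(r-t)}2=\tau\bigl(1-x\,y_t(r)\bigr).
\end{align*}
The function $y_t$ is odd and increasing with $|y_t|<1$, and $k_t$ lies between $0$ and $\tanh t$. If a random sign $B$ is independent of $R$, then
\begin{equation}\label{eq:one}
\E[B\tanh(tB+R)]=\E[B]\,\E y_t(R)+\E k_t(R).
\end{equation}

\paragraph{Nonnegative means.}
Suppose all $\mu_{e,i}\ge0$ and all $\mu_i>0$. This covers Theorem~\ref{thm:mix}, and it covers Theorem~\ref{thm:main} if we regard the training law there as a single family. Write $\E_e$ for expectation within family $e$. We use four facts.

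\emph{(F1) Every $\theta_i$ is positive.} If $\theta_i\le0$, then $k_{\theta_i}\le0$. Applying \eqref{eq:one} in each family shows that the right side of \eqref{eq:stat} is positive, a contradiction.

\emph{(F2) An odd, coordinatewise nondecreasing function of independent signs with nonnegative means has nonnegative expectation.} Draw a set $I$ that contains each index independently with probability equal to its mean, and draw independent uniform signs $\xi_i$. Setting $U_i=1$ on $I$ and $U_i=\xi_i$ elsewhere gives the required law. Since $U\ge\xi$, we get $\E F(U)\ge\E F(\xi)=0$ for any such function $F$.

\emph{(F3) If $R=\sum_{j\in J}\theta_jU_j$, then $0\le\E_ey_t(R)\le\sum_{j\in J}\mu_{e,j}\tanh\theta_j$.} The expectation is multilinear in the means and vanishes when they are all zero. Its derivative in the $j$th mean is an average of values of $k_{\theta_j}$, so it lies in $[0,\tanh\theta_j]$.

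\emph{(F4) With $v=\theta_0-\theta_1$ and $R=\sum_{j\ge2}\theta_jU_j$,}
\begin{equation}\label{eq:diff}
\kappa v=\sum_e\alpha_e\Bigl[(\mu_{e,0}-\mu_{e,1})\bigl(1-\E_ey_v(R)\bigr)-(1-\mu_{e,0}\mu_{e,1})\,\E_ek_v(R)\Bigr].
\end{equation}
To see this, subtract the equations \eqref{eq:stat} for $i=0$ and $i=1$. Only the states $U_0=-U_1=\pm1$ contribute, and on them $G(\theta\cdot U)=1-y_v(R)\mp k_v(R)$.

\paragraph{The correlation inequality.}
The next lemma will show that each coordinate beyond the two strongest receives at most the weight it would receive if fitted alone.

\begin{lemma}\label{lem:key}
Let $A,B,B_1,\dots,B_n$ be independent signs with means $\beta,\rho,\rho_1,\dots,\rho_n$, where $n\ge0$. Let $t>0$, $t_l\ge0$ and $u$ satisfy
\[
\tanh t\le\rho,\qquad \tanh t_l\le\rho_l,\qquad \sum_l\rho_l^2\le\frac14,\qquad u\ge t+\sum_lt_l .
\]
Put $R=\sum_lt_lB_l$ and $M=uA+tB+R$. If $\E[A\,G(M)]\ge0$, then $\E[B\tanh M]\ge\tanh t$.
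\end{lemma}

\begin{proof}
\emph{Step 1: change of measure.} Set $a=\tanh^2u$ and $b=\tanh^2t$, so that $0<b\le a<1$. Define
\[
p=\frac{\beta-\sqrt a}{1-\beta\sqrt a}\in[-1,1],\qquad
q=\frac{\rho-\sqrt b}{1-\rho\sqrt b}\in[0,1],\qquad
\delta_l=\artanh\rho_l-t_l\ge0 .
\]
Let $\E_\delta$ refer to the product law in which $A$ and $B$ are uniform and $B_l$ has mean $\tanh\delta_l$. Since $G(M)=e^{-M}\sech M$, there is $C>0$ such that, for every function $F$ of the signs,
\begin{equation}\label{eq:tilt}
\E[F\,G(M)]=C\,\E_\delta[F\,(1+pA)(1+qB)\sech M].
\end{equation}

Put $x=\tanh R$ and
\[
D_\pm=(1\pm\sqrt{ab})^2-x^2(\sqrt a\pm\sqrt b)^2
=(1\pm\sqrt{ab})^2\,\frac{1+\sinh^2R\,\sech^2(u\pm t)}{\cosh^2R}.
\]
Let $\nu$ be the probability law on $(B_1,\dots,B_n)$ with density proportional to $\sech R/(D_+D_-)$ relative to $\E_\delta$, and let $m_r=\E_\nu x^r$. The addition formula gives
\[
\sech M=\frac{\sech u\,\sech t\,\sech R}{1+\sqrt{ab}\,AB+x(\sqrt a\,A+\sqrt b\,B)} .
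\]
Over the two states with $AB=\pm1$, the reciprocal of this denominator sums to $2(1\pm\sqrt{ab})/D_\pm$. With an extra factor $A$ it sums to $-2x(\sqrt a\pm\sqrt b)/D_\pm$. Hence, up to one common positive factor, the values of $\E_\delta[F\sech M]$ for $F=1,A,B,AB$ are
\begin{align*}
N_0&=1-ab-m_2(a+b-2ab),\\
N_A&=-\sqrt a\,\bigl[m_1(1-2b+ab)-m_3(a-b)\bigr],\\
N_B&=-\sqrt b\,\bigl[m_1(1-2a+ab)+m_3(a-b)\bigr],\\
N_{AB}&=-\sqrt{ab}\,\bigl[1-ab-m_2(2-a-b)\bigr].
\end{align*}
From their definition as expectations, $N_0>0$ and $N_0+qN_B>0$.

\emph{Step 2: $m_1\ge0$, $m_3\ge0$ and $N_A\le0$.} The function
\[
\chi_s(r)=\frac{\sinh r}{\cosh^2s+\sinh^2r}
\]
is odd and increasing on $[-s,s]$. The quantity $x\sech R/D_+$ is a positive multiple of $\chi_{u+t}(R)$, and $|R|\le u$. The factors $1/D_-$ and $x^2/D_-$ are nonnegative, even in $R$, and nondecreasing in $|R|$. Multiplying by either one leaves an odd nondecreasing function of $R$, so (F2) gives $m_1,m_3\ge0$.

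The average of $A\sech M$ over uniform $A$ is $-\sinh u\;\chi_u(tB+R)$. Since $|tB+R|\le u$, (F2) also gives $N_A\le0$.

\emph{Step 3: $m_2\le1/3$.} By the second formula for $D_\pm$, the density of $\nu$ is $\cosh^3R$ times a nonincreasing function of $|R|$. Since $x^2$ increases with $|R|$, Chebyshev's association inequality yields
\[
m_2\le\frac{\E_\delta[x^2\cosh^3R]}{\E_\delta\cosh^3R}=1-\frac{\E_\delta\cosh R}{\E_\delta\cosh^3R}.
\]
For either choice of sign, independence gives
\[
\frac{\E_\delta e^{\pm3R}}{\E_\delta e^{\pm R}}
=\prod_l\bigl[\cosh2t_l+\sinh2t_l\,\tanh(t_l\pm\delta_l)\bigr]
\le\prod_l\frac{1+3\rho_l^2}{1-\rho_l^2}\le\exp\Bigl(4\sum_l\rho_l^2\Bigr)<3 .
\]
The first inequality holds because $t_l$ and $t_l\pm\delta_l$ are at most $\artanh\rho_l$. The second uses $(1-z)(1+4z+8z^2)\ge1+3z$ on $[0,1/2]$. Therefore $\E_\delta\cosh3R\le3\,\E_\delta\cosh R$. As $4\cosh^3R=\cosh3R+3\cosh R$, we obtain $\E_\delta\cosh^3R\le\frac32\E_\delta\cosh R$, and so $m_2\le1/3$.

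\emph{Step 4: removing $q$ from the hypothesis.} By Step 3 and $1+a\ge2\sqrt a$,
\[
-N_{AB}\ge\sqrt{ab}\,\frac{1+a+b-3ab}3\ge\sqrt{ab}\,\frac{(1+a)(1-b)}3\ge\frac23\sqrt b\,a(1-b)\ge\frac23\sqrt b\,(a-b).
\]
By $m_1\ge0$ and $x-x^3\le1/2$ on $[-1,1]$,
\[
N_B=\sqrt b\,\bigl[(a-b)(m_1-m_3)-m_1(1-a)(1-b)\bigr]\le\frac12\sqrt b\,(a-b).
\]
It follows that $N_{AB}+zN_B\le0$ for every $z\in[0,1]$.

By \eqref{eq:tilt}, the hypothesis of the lemma reads
\[
(N_A+qN_{AB})+p(N_0+qN_B)\ge0 .
\]
The first bracket is nonpositive and the second is positive, so $p\ge0$. Regrouping the terms now gives
\begin{equation}\label{eq:p}
N_A+pN_0\ge-q(N_{AB}+pN_B)\ge0 .
\end{equation}

\emph{Step 5: a determinant.} Expanding the formulas of Step 1 gives
\begin{align*}
\frac{N_AN_{AB}-N_0N_B}{\sqrt b\,(1-a)}
={}&m_1\Bigl[(1-ab)^2-m_2\bigl(3a(1-b)^2+b(1-a)^2\bigr)\Bigr]\\
&+m_3(a-b)\bigl[1-ab+m_2(a-b)\bigr].
\end{align*}
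The second term is nonnegative. So is the first, because $m_2\le1/3$ and
\[
(1-ab)^2=a(1-b)^2+(1-a)(1-ab^2)\ge a(1-b)^2+(1-a)^2 .
\]
Together with \eqref{eq:p} and $N_{AB}\le0$, this shows
\begin{equation}\label{eq:det}
N_B+pN_{AB}\le N_B-\frac{N_AN_{AB}}{N_0}\le0 .
\end{equation}

\emph{Step 6: conclusion.} Replace the mean of $B$ by $\tanh t$. This sets $q=0$ and changes neither $p$ nor the four quantities $N$. For the new law, \eqref{eq:tilt} and \eqref{eq:det} give $\E[B\,G(M)]\le0$, that is, $\E[B\tanh M]\ge\tanh t$.

By \eqref{eq:one}, $\E[B\tanh M]$ is affine in the mean of $B$ with slope $\E y_t(uA+R)$. Since $p\ge0$ implies $\beta>0$, this slope is nonnegative by (F2). Raising the mean of $B$ back to $\rho$ therefore preserves the inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (ii) follows from \eqref{eq:large}, and positivity of the weights is (F1). Assume $\Delta\ge0$ and relabel so that $\mu_1=\max_{j\ge1}\mu_j$. Then
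\begin{equation}\label{eq:quarter}
\sum_{j\ge2}\mu_j^2\le\mu_1(\mu_0-\mu_1)\le\frac14 .
\end{equation}
Put $v=\theta_0-\theta_1$, $W=\sum_{j\ge2}\theta_j$ and $H=\sum_{j\ge2}\tanh\theta_j$, so that $\Gamma(\hat w^\lambda)=2(v-W)$. Call $\kappa$ \emph{good} if
\[
v\ge W\qquad\text{and}\qquad\tanh\theta_j\le\mu_j\quad\text{for all }j\ge2 .
\]
We claim that every good $\kappa$ satisfies the stronger inequalities
\begin{equation}\label{eq:boot}
\kappa\theta_j+\tanh\theta_j\le\mu_j\quad(j\ge2),
\qquad
v-W\ge\frac{\Delta+\mu_1^2H}{1+\kappa}.
\end{equation}

For the first, fix $j\ge2$ and condition on an event $\{U_0U_1=s\}$ of positive probability, where $s=\pm1$. The signs $U_0,U_2,\dots,U_d$ remain independent, and the means of $U_2,\dots,U_d$ are unchanged. On this event
\[
\theta\cdot U=uU_0+\theta_jU_j+\sum_{l\ge2,\ l\ne j}\theta_lU_l,
\qquad u=\theta_0+s\theta_1\ge v\ge W .
\]
By \eqref{eq:stat},
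\[
0\le\kappa u=\E[(U_0+sU_1)G(\theta\cdot U)]=2\,\Prob(U_0U_1=s)\,\E[U_0G(\theta\cdot U)\mid U_0U_1=s].
\]
In view of \eqref{eq:quarter}, Lemma~\ref{lem:key} applies to the conditional law with $A=U_0$ and $B=U_j$. Averaging its conclusion over $s$ gives $\E[U_j\tanh(\theta\cdot U)]\ge\tanh\theta_j$. By \eqref{eq:stat}, this is the first inequality in \eqref{eq:boot}.

For the second, put $D=\mu_0-\mu_1\ge0$ and $\pi=\mu_0\mu_1$. Equation \eqref{eq:diff} and (F3) give
\[
\kappa v+(1-\pi)\tanh v\ge D-D\mu_1H .
\]
Summing the first inequality in \eqref{eq:boot} gives $D\ge\Delta+\kappa W+H$. We also have $D\mu_1=\pi-\mu_1^2$, and $H\ge\tanh W$ by subadditivity. Hence
\[
\kappa(v-W)+(1-\pi)(\tanh v-\tanh W)\ge\Delta+\mu_1^2H .
\]
Since $v\ge W$, the left side is at most $(1+\kappa)(v-W)$. This proves the claim.

It remains to show that every $\kappa$ is good. Suppose first that $\Delta>0$. The set of good $\kappa$ is closed in $(0,\infty)$ by continuity. It is open because \eqref{eq:boot} makes all its defining inequalities strict. It contains all large $\kappa$ by \eqref{eq:large}. So it equals $(0,\infty)$.

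If $\Delta=0$, multiply $\mu_1,\dots,\mu_d$ by $1-\varepsilon$ and let $\varepsilon\downarrow0$ at fixed $\kappa$. The inequalities defining goodness pass to the limit, so again every $\kappa$ is good.

Thus \eqref{eq:boot} holds for all $\kappa>0$. Since $H>0$ when $d\ge2$, part (i) follows.
\end{proof}

\paragraph{The shortcut equation under mixing.}
In the remaining proofs $U_0$ has mean $\gamma$ in every family, so it is independent of the other coordinates. Define
\[
T=\sum_{j\ge1}\theta_jU_j,\qquad
\phi(r)=\E\,G(\theta_0U_0+r)=1-y_{\theta_0}(r)-\gamma k_{\theta_0}(r).
\]
Then $0<\phi<2$ and $\phi'(r)=-\E\sech^2(\theta_0U_0+r)<0$. Let $T_j^\circ$ be $T$ with $U_j$ replaced by an independent uniform sign. Let $T_j^*$ be $T$ with $U_j$ replaced by an independent variable uniform on $[-1,1]$. Averaging over $U_j$ within each family turns \eqref{eq:stat} into
\begin{equation}\label{eq:short}
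\kappa\theta_j=\sum_e\alpha_e\rho_{e,j}\,\E_e\phi(T_j^\circ)+\theta_j\,\E\phi'(T_j^*).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
By \eqref{eq:large}, only the case $\|\bar\rho\|_1\le\gamma$ remains. Define
\[
z=\frac\gamma{1+\kappa},\qquad \eta=\frac{z^2}7,\qquad c=\frac1{1+\kappa-\eta},\qquad Q=c^2\|\bar\rho\|_2^2 .
\]
Then $1<c(1+\kappa)\le7/6$ and $Q\le49z^2/3600<\eta/10$.

\emph{Step 1: $\theta_j<c\bar\rho_j$ for all $j\ge1$ and all $\kappa$.} Since $\E[U_jU_l]\ge0$ for all $l$, (F1) and \eqref{eq:stat} give
\[
(1+\kappa)\theta_j\le\bar\rho_j-\gamma\bar\rho_j\theta_0+O(\kappa^{-3})\qquad(\kappa\to\infty).
\]
As $\kappa\theta_0\to\gamma$, the assertion holds for large $\kappa$. If it fails anywhere, continuity provides a $\kappa$ at which $\theta_l\le c\bar\rho_l$ for all $l\ge1$, with equality for some $l=j$. We work at that $\kappa$.

We have $|T|\le c\gamma\le7/6$ and $\E T\le c\|\bar\rho\|_2^2=Q/c$. Apply the coupling of (F2) to the shortcuts in each family, and set $T_0=\sum_{l\ge1}\theta_l\xi_l$. Then $|T_0|\le7/6$, $\E T_0^2\le Q$, and
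\[
\E T^2\le\E\Bigl(\sum_{l\in I}\theta_l\Bigr)^2+\sum_{l\ge1}\theta_l^2\le c\gamma\sum_{l\ge1}\bar\rho_l\theta_l+Q\le2Q .
\]
In the same way, $0\le\E T_j^*\le Q/c$ and $\E(T_j^*)^2\le2Q$.

Put $\tau=\tanh\theta_0$. For $|r|\le7/6$ we have $\sinh^2r\le2r^2$, so the formula for $k$ gives
\[
k_{\theta_0}(r)\ge\tau-\tau(1-\tau^2)\sinh^2r\ge\tau-2\tau(1-\tau^2)r^2 .
\]
By \eqref{eq:stat}, \eqref{eq:one} and (F3),
\[
0<\kappa\tau\le\kappa\theta_0\le\gamma-\tau+4Q\tau(1-\tau^2).
\]
Since $4Q<\eta$, this implies $\tau\le c$. It then also implies $1-\gamma\tau\le(1-\tau^2)(1+4Qc)$. In each family $T_j^\circ$ stochastically dominates the symmetric variable $T_0$, and $\phi$ is decreasing. Hence
\[
\E_e\phi(T_j^\circ)\le\E\phi(T_0)=1-\gamma\,\E k_{\theta_0}(T_0)\le(1-\tau^2)(1+6Qc).
\]

Next, $(\log\sech^2)''\ge-2$ gives
\[
\sech^2(\theta_0U_0+r)\ge(1-\tau^2)e^{-2\tau U_0r-r^2}\ge(1-\tau^2)(1-2\tau U_0r-r^2).
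\]
Using $\tau\le c$ and the moment bounds for $T_j^*$, we get $-\E\phi'(T_j^*)\ge(1-\tau^2)(1-4Q)$.

Substituting these two estimates and $\theta_j=c\bar\rho_j$ into \eqref{eq:short} yields
\[
0<\kappa c\le(1-\tau^2)(1-c+10Qc),
\]
and so $\kappa c\le1-c+10Qc$. But $\kappa c=1-c+\eta c$ and $\eta>10Q$. This contradiction completes Step 1.

\emph{Step 2: the invariant weight.} Relabel so that $\bar\rho_1$ is the largest shortcut mean. Put $v=\theta_0-\theta_1$, $D=\gamma-\bar\rho_1\ge0.9\gamma$, and $\pi=\gamma\bar\rho_1\le0.1$. Suppose that $v\le cD$. By (F3) and Step 1, with $R$ as in \eqref{eq:diff},
\[
\sum_e\alpha_e(\gamma-\rho_{e,1})\E_ey_v(R)\le\gamma\sum_{j\ge2}\bar\rho_j\theta_j\le\pi cD .
\]
So \eqref{eq:diff} gives $\kappa cD\ge D-\pi cD-(1-\pi)\tanh(cD)$, which rearranges to
\[
\eta\ge(1-\pi)\Bigl(1-\frac{\tanh(cD)}{cD}\Bigr).
\]
The function $1-(\tanh r)/r$ increases on $(0,\infty)$. It is at least $r^2/5$ on $(0,1]$, because $\tanh r\le r-r^3/3+2r^5/15$ there. Since $cD\ge0.9z$, we obtain $\eta\ge0.9^3z^2/5>z^2/7$, a contradiction.

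Therefore $v>cD$, and
\[
\Gamma(\hat w^\lambda)=2\Bigl(v-\sum_{j\ge2}\theta_j\Bigr)>2c\Delta\ge\frac{2\Delta}{1+\kappa}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Write $a=a_\lambda$, $\tau=\tau_\lambda$, $\varepsilon=\max_{e,j}|\rho_{e,j}|$, and $r_j=\sum_e\alpha_e|\rho_{e,j}|\le\varepsilon$. Let $K$ bound $\sum_jr_j$. Implied constants depend only on $\kappa$ and $K$.

Since $0<\phi<2$ and $\phi'<0$, equation \eqref{eq:short} gives $|\theta_j|\le2r_j/\kappa$. Thus $\sum_{j\ge1}|\theta_j|=O(1)$ and $\sum_{j\ge1}\theta_j^2=O(\varepsilon)$. In every training family, each of $T$, $T_j^\circ$ and $T_j^*$ has mean and variance $O(\varepsilon)$, and hence expected absolute value $O(\sqrt\varepsilon)$.

The functions $\tanh$ and $\sech^2$ are Lipschitz. So \eqref{eq:stat} gives $\kappa\theta_0+\tanh\theta_0=\gamma+O(\sqrt\varepsilon)$, and therefore $\theta_0=a+O(\sqrt\varepsilon)$. Equation \eqref{eq:short} then becomes
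\[
(\kappa+1-\tau^2)\,\theta_j=(1-\gamma\tau)\,\bar\rho_j+O(r_j\sqrt\varepsilon).
\]
Because $a(\kappa+1-\tau^2)=(1-\gamma\tau)L^\star(\lambda)$, summing over $j$ yields
\begin{equation}\label{eq:l1}
\sum_{j\ge1}\Bigl|\theta_j-\frac{a\,\bar\rho_j}{L^\star(\lambda)}\Bigr|=O(\sqrt\varepsilon).
\end{equation}
This proves (i).

On the held-out family, $T$ has variance $O(\varepsilon)$, and by \eqref{eq:l1} its mean tends to $a\omega/L^\star(\lambda)$. Hence $\theta\cdot U-a\bigl(U_0+\omega/L^\star(\lambda)\bigr)\to0$ in probability. The three cases of (ii) follow.

For (iii), the map $\lambda\mapsto a$ is a decreasing bijection from $(0,\infty)$ onto $(0,\artanh\gamma)$. Regard $L^\star$ as a function of $a$. If $\gamma=1$, then $L^\star=1+a(1+\tanh a)$, which gives the claim. If $\gamma<1$, then $L^\star$ extends smoothly to the endpoints, with values $\gamma$ at $a=0$ and $\artanh\gamma$ at $a=\artanh\gamma$. Its derivative is
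\[
\frac{dL^\star}{da}=\frac{1-\tau^2}{1-\gamma\tau}\,g(a),\qquad g(a):=\gamma L^\star-2a\tanh a .
\]
We have $g(0)=\gamma^2>0$ and $g(\artanh\gamma)=-\gamma\artanh\gamma<0$. At any zero of $g$, the derivative of $L^\star$ vanishes, so $g'=-(2a\tanh a)'<0$. Thus $g$ has exactly one zero, and $L^\star$ is strictly increasing in $a$ before it and strictly decreasing after it.
\end{proof}

\section{Supplementary Results}\label{app:supp}

\paragraph{Shortcuts that change sign during training.}
Fix $\gamma<1$ and $\varepsilon\in(0,1)$. Mix the families $\rho_e=(1,1),(1,-1),(-1,1)$ with weights $\varepsilon,\frac{1-\varepsilon}2,\frac{1-\varepsilon}2$, so that $\bar\rho=(\varepsilon,\varepsilon)$. By symmetry and uniqueness, $\theta_1=\theta_2$. Comparing the objective with its value at zero gives $(1-\varepsilon)\,\E\,\ell(2\theta_0U_0)\le\log2$, so $\theta_0$ is bounded uniformly in $\kappa$. Adding the two shortcut equations in \eqref{eq:stat} gives
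\[
\kappa\theta_1=\varepsilon\,\E\,G(\theta_0U_0+2\theta_1).
\]
The right side is positive, and it stays away from zero while $\theta_1$ is bounded above. Hence $\theta_1\to\infty$ as $\kappa\to0$. So $\Gamma(\hat w^\lambda)<0$ for all small $\lambda$, however small $\varepsilon$ is.

\paragraph{Finite-sample ridge-logistic ERM.}
Assume $\Delta>0$ in Theorem~\ref{thm:main} or~\ref{thm:mix}. Let $\hat w_n$ minimize the empirical objective $J_n$ on $n$ independent training examples. Strong convexity gives
\[
\|\hat w_n-\hat w^\lambda\|_1\le\frac{d+1}\lambda\,\|\nabla J_n(\hat w^\lambda)\|_\infty .
\]
Each coordinate of this gradient is an average of independent centered variables with range at most $2$. The function $\Gamma$ is $1$-Lipschitz for $\|\cdot\|_1$. The gap bound, Hoeffding's inequality and a union bound therefore show that $\hat w_n$ selects coordinate $0$ with probability at least
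\[
1-2(d+1)\exp\Bigl(-\frac{2n\lambda^2\Delta^2}{(d+1)^2(1+4\lambda)^2}\Bigr).
\]

\end{document}
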